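# MULTICHAIN RESTLESS BANDITS, ASYMPTOTIC CONSERVATION LAWS AND THE COMPLEXITY OF INDEXABILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Niño-Mora (2001) derived from partial conservation laws (PCL) a sufficient test for the indexability of a finite restless bandit, assuming ergodicity in the time-average case. The exact test of Gast, Gaujal and Khun (2023) covers unichain bandits, but can be inconclusive on multichain ones. We treat undiscounted finite bandits with no recurrence assumption, obtaining the following results: (i) the PCL theorem remains valid when its sign conditions hold only asymptotically, at stated rates; (ii) an adaptive-greedy algorithm with at most $n+1$ stages, $n$ being the number of states, decides exactly whether there is an index, possibly with infinite values, whose policy is Blackwell optimal at every subsidy other than the index values; it computes such an index, in polynomial time for rational data; (iii) the same question is NP-complete under gain, bias, or any fixed order of discount optimality, even for aperiodic unichain bandits; (iv) the index of Gast, Gaujal and Khun is computable in polynomial time whenever it exists, but its existence is coNP-complete to decide, even for communicating bandits.

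*Keywords:* Restless bandits; index policies; multichain Markov decision chains; Blackwell optimality; computational complexity

*2020 Mathematics Subject Classification:* Primary 90C40; Secondary 90B36, 68Q17

## 1. Introduction

Whittle's [18] heuristic for sharing a resource among restless projects ranks project states by an index. The index is found by subsidizing the passive action in a single project and recording the subsidy at which each state turns passive. A state may change its optimal action several times as the subsidy grows, so the index need not exist. Before using the heuristic one must therefore decide whether a project is *indexable*.

Niño-Mora [11] gave the first general sufficient conditions. If certain marginal workloads are positive, the project satisfies *partial conservation laws* (PCL). If an adaptive-greedy algorithm then generates a monotone sequence, the project is indexable, and the sequence is its index. The conditions are not necessary, and their time-average version requires every policy to induce an ergodic chain. The method was later developed for general work measures and for countable and real state spaces [12], [13], [15].

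Exact tests came afterwards. The discounted case is covered by parametric linear programming (LP) [14]; see also [1]. The closest work to ours is that of Gast, Gaujal and Khun [6], whose subcubic algorithm is exact for discounted and for unichain bandits. In the undiscounted case it stops without a verdict as soon as it meets a policy with two recurrent classes. Such policies occur in every classical bandit with two or more states, and in every model with two absorbing outcomes. Those authors ask whether testing indexability is computationally hard. As far as we know, the multichain case has remained open.

In multichain models the undiscounted optimality criteria differ, and ties among policies cannot be dismissed. One may ask for the index policy to be optimal between index values (*indexability*), for it to be uniquely optimal there (*strict indexability*), or for all optimal policies at distinct subsidies to be nested (*total indexability*). The property studied in [6] is total indexability under Bellman optimality.

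We make two contributions.

1. We remove the ergodicity assumption from the theorem of [11] and relax its sign conditions (Theorem 1). We then replace them by necessary and sufficient conditions for Blackwell indexability, which are tested in polynomial time on every finite bandit with rational data (Theorem 2). The test accepts every bandit that meets the time-average conditions of [11], is indexable in the undiscounted sense of [6], or is indexable for discount factors arbitrarily close to one.

2. We determine the complexity of all three properties under the criteria below (Theorems 2–5). Here P denotes polynomial time.

| Criterion | Indexable | Strictly indexable | Totally indexable |
|---|---|---|---|
| Blackwell | P | P | P |
| Gain, bias, or any fixed order | NP-complete | P | P |
| Bellman | NP-complete | P | coNP-complete |

Thus, unless P = NP, no polynomial-time extension of the algorithm in [6] decides every multichain instance. The obstacle lies entirely at the index values, since the strict property is tractable. We claim no improvement for a fixed discount factor, nor in speed on unichain bandits.

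Our tools include the expansions of Blackwell [4], Miller and Veinott [10] and Veinott [17]. Computing with rational functions of the discount factor goes back at least to [8]. The use of root bounds to obtain an explicit discount factor for Blackwell optimality is also known [2], [3], [7].

Section 2 sets out the model and definitions. Section 3 extends the PCL theorem. Section 4 presents the exact test, and Section 5 the hardness results. Examples and closing remarks occupy Sections 6 and 7.

## 2. Whittle's relaxation and indexability

A bandit has state space $N$, with $|N|=n$, transition matrices $P^a$ and reward vectors $R^a$, where $a=1$ is the active action and $a=0$ the passive one. The passive action also earns a subsidy $\gamma\in\mathbb R$. In statements on complexity the data are rational and written in binary.

We identify a stationary deterministic policy with its active set $S\subseteq N$. Its transition matrix is $P(S)$, with Cesàro limit $P^*(S)$. Its reward vector $r^S$ has entries $R_i^1$ on $S$ and $R_i^0+\gamma$ elsewhere. For a discount factor $\beta=1-\varepsilon\in(0,1)$, put
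$$X^S=(I-\beta P(S))^{-1},\qquad V^S=X^Sr^S,\qquad V^*=\max_S V^S .$$
The gain of $S$ is $g^S=P^*(S)r^S$. Let $\sigma_i^S$ equal $1$ for $i\in S$ and $-1$ otherwise, and let $d_i$ be row $i$ of $P^1-P^0$. We write $x^\pm=\max(\pm x,0)$. Asymptotic statements refer to $\varepsilon\searrow0$ with $\gamma$ fixed, and $O(\varepsilon^\infty)$ means zero for all small $\varepsilon$. Basic facts on Markov decision chains can be found in [16].

For $m\in\{-1,0,1,\dots,\infty\}$, the set of *$m$-discount optimal* policies is
$$\Pi_m(\gamma)=\{S: V^*-V^S=O(\varepsilon^{m+1})\}.$$
The orders $-1$, $0$ and $\infty$ give gain (time-average), bias and Blackwell optimality, from all initial states. These sets are nonempty [4].

Following [6], we call $S$ *Bellman optimal*, and write $S\in\Pi_{\mathrm B}(\gamma)$, if some vector $h$ (a *witness*) satisfies, for all $i$,
$$g^S+h=r^S+P(S)h,\qquad \sigma_i^Sd_ig^S\ge0,\qquad \sigma_i^S(R_i^1-R_i^0-\gamma+d_ih)\ge0. \tag{2.1}$$
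Equivalently, $S$ attains the maxima in a solution of the two multichain optimality equations.

An *index* is a vector $(\gamma_i)\in[-\infty,\infty]^N$; infinite values are also admitted in [6]. A subsidy is *regular* if it differs from every $\gamma_i$. Put $S(\gamma)=\{i:\gamma_i>\gamma\}$.

**Definition 1.** (*Indexability.*) Let $c\in\{-1,0,\dots,\infty,\mathrm B\}$. A bandit is

- (i) *$c$-indexable* if, for some index, $S(\gamma)\in\Pi_c(\gamma)$ at every regular $\gamma$;
- (ii) *strictly $c$-indexable* if, for some index, $\Pi_c(\gamma)=\{S(\gamma)\}$ at every regular $\gamma$;
- (iii) *totally $c$-indexable* if $S\supseteq U$ whenever $\gamma<\gamma'$, $S\in\Pi_c(\gamma)$ and $U\in\Pi_c(\gamma')$.

Property (iii) is equivalent to the existence of an index with
$$\{i:\gamma_i>\gamma\}\subseteq S\subseteq\{i:\gamma_i\ge\gamma\},\qquad \gamma\in\mathbb R,\ S\in\Pi_c(\gamma). \tag{2.2}$$
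Indeed, take $\gamma_i$ to be the supremum of the subsidies at which some optimal policy contains $i$. Hence (iii) implies (ii), which implies (i).

The weakest property, $(-1)$-indexability, already solves Whittle's relaxation, in which $K$ out of $M$ projects must be active on average. The optimal gain of a project is convex and piecewise linear in $\gamma$. Its slope is the fraction of time spent passive under $S(\gamma)$, and rises from $0$ to $1$. Choose $\gamma^*$ where the sum of the slopes passes $M-K$. By continuity, the index policies on either side are gain optimal at $\gamma^*$. An initial lottery between them meets the constraint and maximizes the Lagrangian.

## 3. Asymptotic partial conservation laws

Let $T^S=X^S\mathbf 1_S$ be the discounted active time under $S$, and let $F^S$ be the value of $V^S$ at $\gamma=0$. Define the *marginal work* and *marginal reward* by
$$A_i^S=1+\beta d_iT^S,\qquad C_i^S=R_i^1-R_i^0+\beta d_iF^S .$$
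Our $A_i^S$ is written $A_i^{S^c}$ in [11]. The advantage of the active action is
$$\Delta_i^S(\gamma)=R_i^1-R_i^0-\gamma+\beta d_iV^S=C_i^S-\gamma A_i^S .$$
Define $\Delta_i^*$ likewise, with $V^*$ in place of $V^S$. The next identity is standard. Its coefficient of $\gamma$ is the decomposition law of [11, Theorem 3].

**Lemma 1.** (Decomposition laws.) *For $S,U\subseteq N$ and $i\in N$,*
$$V_i^S-V_i^U=\sum_{j\in S\triangle U}X_{ij}^U\,\sigma_j^S\Delta_j^S. \tag{3.1}$$
*Hence $V^S=V^*$ if and only if $\sigma_j^S\Delta_j^S\ge0$ for all $j$. Moreover,*
$$V_i^*-V_i^S=\sum_jX_{ij}^S(\sigma_j^S\Delta_j^*)^-\ \le\ \varepsilon^{-1}\max_j(\sigma_j^S\Delta_j^S)^-. \tag{3.2}$$

*Proof.* Entry $j$ of $(I-\beta P(U))V^S-r^U$ is $\sigma_j^S\Delta_j^S$ on $S\triangle U$, and zero elsewhere. Multiplying by $X^U$ gives (3.1). This matrix is nonnegative, with positive diagonal and row sums $1/\varepsilon$. The sign conditions are therefore sufficient for optimality, and taking $U=S\triangle\{j\}$ shows that they are necessary. For (3.2), take $U$ optimal and apply (3.1) in both orders. ∎

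We record that
$$\Pi_\infty(\gamma)\subseteq\Pi_c(\gamma)\subseteq\Pi_{-1}(\gamma)\quad\text{for every }c. \tag{3.3}$$
Only $c=\mathrm B$ needs proof. We have $V^S=g^S/\varepsilon+h^S+O(\varepsilon)$, where the bias $h^S$ solves the equation in (2.1). Thus $\varepsilon\Delta_i^S\to d_ig^S$, and if this limit vanishes then $\Delta_i^S\to R_i^1-R_i^0-\gamma+d_ih^S$. For $S\in\Pi_\infty(\gamma)$, it follows that $h^S+\Lambda g^S$ is a witness when $\Lambda$ is large. Next, (2.1) gives $P(U)g^S\le g^S$ and $r^U+P(U)h\le g^S+h$ for every $U$. Hence $g^U\le P^*(U)g^S\le g^S$.

Now order the states as $\pi=(\pi_1,\dots,\pi_n)$, and put $S_k=\{\pi_1,\dots,\pi_k\}$, with $S_0=\emptyset$. Provided that no denominator vanishes identically, define the rational functions of $\varepsilon$
$$\nu_k=C_{\pi_k}^{S_{k-1}}\big/A_{\pi_k}^{S_{k-1}},\qquad 1\le k\le n.$$

**Definition 2.** (*Asymptotic PCL-indexability.*) A bandit is *PCL-indexable to order $m$* along $\pi$ if

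- (i) $(A_i^{S_k})^-=O(\varepsilon^{m+2})$ for $i\in N$ and $0\le k\le n$;
- (ii) the $\nu_k$ have finite limits $\gamma_{\pi_1}\ge\dots\ge\gamma_{\pi_n}$, and $((\nu_k-\nu_{k+1})A_i^{S_k})^-=O(\varepsilon^{m+2})$ for $i\in N$ and $1\le k<n$.

The marginal workloads are allowed to vanish or to diverge to $+\infty$.

**Theorem 1.** (Indexability under asymptotic PCL.) *If a bandit is PCL-indexable to order $m\in\{-1,0,\dots,\infty\}$, then it is $m$-indexable, with the index in Definition 2. If, in addition, every $A_i^{S_k}$ has a limit in $(0,\infty]$, then it is strictly $\infty$-indexable.*

*Proof.* We use the telescoping argument of [11], [12], keeping track of the errors. By (3.1), the policies $S_{k-1}$ and $S_k$ have equal values at subsidy $\nu_k$. So $\Delta^{S_{k-1}}(\nu_k)=\Delta^{S_k}(\nu_k)$, and component $\pi_k$ of this vector is zero. For $i=\pi_l$, summing successive differences gives
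$$\sigma_i^{S_k}\Delta_i^{S_k}(\gamma)=
\begin{cases}
(\nu_k-\gamma)A_i^{S_k}+\sum_{j=l}^{k-1}(\nu_j-\nu_{j+1})A_i^{S_j},& l\le k,\\[3pt]
(\gamma-\nu_{k+1})A_i^{S_k}+\sum_{j=k+1}^{l-1}(\nu_j-\nu_{j+1})A_i^{S_j},& l>k.
\end{cases} \tag{3.4}$$
Let $\gamma$ be regular, with $S(\gamma)=S_k$. The first factor in each line has a positive finite limit. Hence every term has negative part $O(\varepsilon^{m+2})$, and (3.2) gives $S_k\in\Pi_m(\gamma)$.

Under the additional hypothesis, (3.4) is positive for small $\varepsilon$. Then $S_k$ is uniquely optimal, by (3.1). ∎

Theorem 1 contains the time-average theorem of [11]. Under ergodicity, $A_i^S$ and $C_i^S$ have finite limits. The limit of (3.4) with $k=0$ is then the triangular system solved by the algorithm of that paper. Its positivity and admissibility hypotheses give Definition 2 with $m=-1$, together with the additional hypothesis.

## 4. Exact conditions for indexability

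### 4.1. Blackwell criterion

Let $D^S=\det(I-\beta P(S))>0$. By Cramer's rule,
$$D^S\Delta_i^S(\gamma)=\sum_{k=0}^n(C_{ik}^S-\gamma A_{ik}^S)\varepsilon^k$$
for some real coefficients. Let $(\hat C_i^S,\hat A_i^S)$ be the first pair $(C_{ik}^S,A_{ik}^S)$ different from $(0,0)$, or $(0,0)$ if there is none. We call these numbers the *leading* marginal reward and work.

**Lemma 2.** *Let $J$ be a nonempty open interval. Then $S\in\Pi_\infty(\gamma)$ for all $\gamma\in J$ if and only if*
$$\sigma_i^S(\hat C_i^S-\gamma\hat A_i^S)\ge0,\qquad i\in N,\ \gamma\in J. \tag{4.1}$$
*In that case the sign of $\hat C_i^S-\gamma\hat A_i^S$ is constant on $J$, and is the sign of $\Delta_i^*(\gamma)$ for small $\varepsilon$.*

*Proof.* If the leading pair is zero, then $\Delta_i^S\equiv0$. Otherwise $\hat C_i^S-\gamma\hat A_i^S$ has at most one root, and away from it has the eventual sign of $\Delta_i^S$. Lemma 1 and continuity show that (4.1) is necessary.

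A nonzero affine function that is nonnegative on an open interval is positive there. This gives sufficiency and the last assertion. ∎

The next lemma supplies the arithmetic. Part (ii) uses the root-bound method of [3], [7].

**Lemma 3.** *For rational data, one can compute in polynomial time an integer $H$ such that the set $\Gamma=\{a/b: a,b\in\mathbb Z,\ |a|\le H,\ 1\le b\le H\}$ has property* (i)*. Statement* (ii) *also holds. In both, $m\in\{-1,0,\dots,\infty\}$.*

- (i) *$\Gamma$ contains every defined ratio $\hat C_i^S/\hat A_i^S$. The set $\Pi_m(\gamma)$ is constant on each component of $\mathbb R\setminus\Gamma$, and $\{\gamma:S\in\Pi_m(\gamma)\}$ is convex.*
- (ii) *Given rational $\gamma$, one can in polynomial time find a member of $\Pi_\infty(\gamma)$, test membership in $\Pi_m(\gamma)$, and decide whether some member of $\Pi_m(\gamma)$ takes a given action in a given state.*

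*Proof.* Let $q$ be a common denominator of the data. Consider the polynomials in $\varepsilon$
$$q^{n+1}D^S\Delta_i^S\qquad\text{and}\qquad q^{2n}D^SD^U(V_i^S-V_i^U).$$
The first is a determinant of order $n+1$. The second is a difference of two products of determinants of order $n$. Their coefficients have the form $a-\gamma b$, with $a$ and $b$ integers bounded in absolute value by
$$H=2\big((n+1)!\,\Lambda^{n+1}\big)^2,\qquad \Lambda=q\big(3+2\max_{i,a}|R_i^a|\big).$$
Each polynomial is computable in polynomial time by evaluation and interpolation.

Membership of $S$ in $\Pi_m(\gamma)$ means that $(V_i^S-V_i^U)^-=O(\varepsilon^{m+1})$ for all $U$ and $i$. This condition is convex in $\gamma$, and depends on $\gamma$ only through the signs of the coefficients above. This proves (i).

For $\gamma=a/b$ with $b>0$, multiply the polynomials by $b$. Their coefficients become integers bounded by $H'=H(|a|+b)$. For $0<\varepsilon\le1/(1+H')$, each nonzero polynomial has the sign of its first nonzero coefficient. A discounted-optimal policy at $\varepsilon=1/(1+H')$ is therefore Blackwell optimal. It is found from the standard LP [16], in polynomial time [9].

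Membership in $\Pi_m(\gamma)$ is tested by comparison with this policy. Finally, if one action is prescribed, the same discount factor yields a policy that eventually dominates all others taking that action. It suffices to test this policy for membership. ∎

Algorithm AG, stated in the Appendix, lowers the subsidy while enlarging the active set. It differs from the algorithm of [11] in using leading coefficients of either sign, and in adding a whole block of states at a breakpoint.

**Theorem 2.** (Exact indexability conditions.) *For every finite restless bandit, the following are equivalent:*

- (a) *the bandit is $\infty$-indexable;*
- (b) *there are sets $S_0\subsetneq\dots\subsetneq S_p$ and numbers $\infty=t_0>\dots>t_{p+1}=-\infty$ such that each $S_k$ satisfies (4.1) on $(t_{k+1},t_k)$;*
- (c) *algorithm AG returns YES.*

*The algorithm has at most $n+1$ stages, and when it returns YES its output is a valid index. For rational data it runs in polynomial time, solving one LP per stage.*

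*Proof.* Lemma 2 shows that (a) and (b) are equivalent.

Consider a stage that starts at $t$. There are finitely many ratios $\hat C_i^U/\hat A_i^U$, so some interval $J=(t',t)$ contains none. On $J$ the eventual signs of all the $\Delta_i^U$ are constant. Hence a policy $U$ that is Blackwell optimal at one point of $J$ is so throughout, and Step 1 is feasible. By Lemma 2 and (3.2),
$$\Pi_\infty(\gamma)=\{S: N^+\subseteq S\subseteq N\setminus N^-\},\qquad \gamma\in J. \tag{4.2}$$

If the algorithm passes Step 3, the updated set $S$ belongs to (4.2), and so satisfies (4.1) on $J$. As $\gamma$ decreases, only the inequalities with $\sigma_i^S\hat A_i^S<0$ can fail. Step 5 therefore finds the lower end of the maximal interval on which (4.1) holds. If that end is finite, $S$ is not Blackwell optimal just below it. By (4.2), the next stage must then return NO or enlarge $S$. Consequently (c) implies (b), with the index returned.

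Suppose that the algorithm returns NO, with $i\in S\cap N^-$. When $i$ entered $S$, every Blackwell optimal policy was active at $i$ on an interval above the present $t$. On an interval below $t$, every such policy is passive at $i$. No value of $\gamma_i$ is compatible with both facts. Hence (a) implies (c).

Every completed stage after the first adds a state. A stage that ends with $S=N$ is the last, because $A_i^N=1$ gives $\hat A_i^N\ge0$. So there are at most $n+1$ stages.

For rational data, every finite $t$ lies in $\Gamma$, whose elements are at least $H^{-2}$ apart. Step 1 is carried out by applying Lemma 3(ii) at $t-1/(2H^2)$, or at $H+1$ if $t=\infty$. The other steps need only the leading coefficients of two policies. ∎

**Corollary 1.** (Vanishing discount.) *A bandit that is indexable in Whittle's sense for a sequence of discount factors tending to one is $\infty$-indexable.*

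*Proof.* An answer NO provides $i$ and $\gamma<\gamma'$ with $\Delta_i^*(\gamma)<0<\Delta_i^*(\gamma')$ for all $\beta$ close to one. ∎

The converse is false; see Section 6.2.

### 4.2. Strict and total indexability

We need a test for uniqueness of a Bellman optimal policy. Let $S\in\Pi_{\mathrm B}(\gamma)$ have gain $g$ and witness $h$, and define the slacks
$$s_i=\sigma_i^S(R_i^1-R_i^0-\gamma+d_ih)\ge0 .$$
Call $i$ *rigid* if $d_ig\ne0$, or if $d_iP^*(S)=0$ and $s_i>0$. Two solutions of the equation in (2.1) differ by a vector in the range of $P^*(S)$, so rigidity does not depend on $h$.

For a unichain policy, rigidity just means $s_i>0$. The next result thus extends [6, Lemma 2(iii)].

**Lemma 4.** (i) *If $U\in\Pi_{\mathrm B}(\gamma)$ and every state in $S\triangle U$ is rigid, then $U=S$.* (ii) *$\Pi_{\mathrm B}(\gamma)=\{S\}$ if and only if all states are rigid.*

*Proof.* (i) Put $Q=P^*(S)$. By (3.3), $U$ also has gain $g$, so $d_ig=0$ on $S\triangle U$. On that set rigidity gives $d_iQ=0$ and $s_i>0$. In particular, $P(U)Q=Q$.

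Let $h'$ be a witness for $U$, put $f=h'-h$, and let $\tilde s$ equal $s$ on $S\triangle U$ and zero elsewhere. By (2.1),
$$f\ge P(S)f,\qquad f=P(U)f-\tilde s .$$
Hence $e=f-Qf$ satisfies $e\ge0$, $Qe=0$ and $e=P(U)e-\tilde s$. The first two relations show that $e$ vanishes on the recurrent states of $S$.

The third gives $P^*(U)\tilde s=0$. So the recurrent classes of $U$ avoid $S\triangle U$, and are recurrent classes of $S$. Now $e\le P(U)e$ yields $e\le P^*(U)e=0$. Thus $e=0$, $\tilde s=0$ and $U=S$.

(ii) Sufficiency follows from (i). Suppose that $i$ is not rigid, so that $i\in N_0=\{j:d_jg=0\}$. If no slack in $N_0$ is zero, then $d_iQ\neq0$. In that case choose $y$ with $\sigma_i^Sd_iQy<0$, and move $h$ in the direction $Qy$ until the first slack in $N_0$ vanishes.

In either case we now have $s_j=0$ for some $j\in N_0$. Adding a large multiple of $g$ to $h$ restores the inequalities outside $N_0$ and leaves the slacks in $N_0$ unchanged. Both moves preserve the equation in (2.1). The resulting vector is a witness for $S\triangle\{j\}$. ∎

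**Theorem 3.** (Tractable properties.) *If a bandit is strictly $c$-indexable for some $c$, then AG returns its index. For rational data, the following are decidable in polynomial time:*

- (i) *strict and total $m$-indexability, for $m\in\{-1,0,\dots,\infty\}$;*
- (ii) *strict $\mathrm B$-indexability.*

*Proof.* By (3.3), strict $c$-indexability gives $\Pi_\infty(\gamma)=\{S(\gamma)\}$ at regular subsidies. This determines the index, and Theorem 2 gives the first claim. We may therefore run AG and reject if it returns NO. Otherwise, let $J$ be one of the intervals it produces, with policy $S$.

(i) Fix $U$ and $i$, and expand $V_i^S-V_i^U$ in powers of $\varepsilon$. The first coefficient that is not identically zero in $\gamma$, if any, is affine and nonnegative on $J$, hence positive there. So $\Pi_m(\gamma)$ is constant on $J$.

For strict indexability, apply Lemma 3(ii) at one point of each interval, to check that no optimal policy departs from $S$ in any state. For total indexability, also check (2.2) in this way at the finite index values.

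(ii) We have $S\in\Pi_{\mathrm B}(\gamma)$ on $J$. If $d_iP^*(S)\ne0$, then $i$ is rigid exactly when $\sigma_i^Sd_ig^S>0$. Otherwise it is rigid exactly when $s_i>0$, where $s_i$ can be computed from the bias. In both cases the relevant function is affine and nonnegative on $J$. Rigidity can thus be tested at one point of $J$ by linear algebra, and Lemma 4 applies. ∎

## 5. Hardness of the remaining properties

We first describe two building blocks. A *plain state with parameter $\theta$* has the same transitions under both actions, and rewards $R^1=b$ and $R^0=b-\theta$ for some constant $b$. Its advantage is $\theta-\gamma$, and its optimal one-step reward is $b+(\gamma-\theta)^+$. The truncation
$$\kappa_b(\gamma)=\max(-b,\min(b,\gamma))=(\gamma+b)^+-\big(b+(\gamma-b)^+\big),\qquad b>0,$$
is a difference of two such rewards.

A *fork* is a state $z$ with zero rewards, from which action $a$ leads along a private path of $\tau$ plain states and then to an exit distribution $\lambda^a$. Given $f_1,\dots,f_\tau\in\{\pm\kappa_1,\pm\kappa_3\}$, we can make the optimal rewards at step $t$ of the two paths differ by $f_t(\gamma)$. Then
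$$\Delta_z^*=-\gamma+\sum_{t=1}^\tau\beta^tf_t(\gamma)+\beta^{\tau+1}(\lambda^1-\lambda^0)V^*. \tag{5.1}$$

We shall also use $\varphi(\gamma)=2\kappa_1(\gamma)-\gamma$. This function is positive on $(-\infty,-2)\cup(0,2)$ and negative on $(-2,0)\cup(2,\infty)$.

### 5.1. Criteria of finite order

**Theorem 4.** (Hardness at finite order.) *For each fixed integer $m\ge-1$, deciding $m$-indexability is NP-complete. It remains so when every policy has a single recurrent class, which is aperiodic.*

*Proof.* *Membership in NP.* Given a valid index, move all its values in a component of $\mathbb R\setminus\Gamma$ to one finite endpoint of that component. The policy now used on the component was previously used on part of it, so the index stays valid by Lemma 3(i). Hence we may guess an index with values in $\Gamma\cup\{\pm\infty\}$. By Lemma 3, it is verified by testing each of its intervals at distance $1/(2H^2)$ from the finite ends, and at $\pm(H+1)$ for infinite ends.

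*Construction.* We reduce from set splitting, which is NP-complete [5, problem SP4]. The input is a nonempty family $E$ of nonempty subsets of a finite set $W$, each of size at most three. The question is whether some partition $W=W^-\cup W^+$ has both parts meeting every $e\in E$.

Let $L=2^{m+1}$, and take the Prouhet–Thue–Morse polynomial
$$\Theta(\beta)=\prod_{j=0}^m(1-\beta^{2^j}),$$
with $\Theta=1$ if $m=-1$. It has degree $L-1$, constant term $1$ and coefficients $\pm1$. It is positive and of exact order $\varepsilon^{m+1}$. Define two kinds of fork by
$$\sum_t\beta^tf_t=
\begin{cases}
\big(1-\Theta(\beta)(1-\beta^L)\big)\kappa_3&\text{for a selector},\\
(1-\Theta(\beta))\kappa_3+\Theta(\beta)(\beta^L+\beta^{2L})\kappa_1&\text{for an element fork}.
\end{cases}$$

The bandit consists of the following parts.

- For each $v\in W$ there is an element fork $z_v$, both of whose exits lead to a root $o$.
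- For each $e\in E$ and $a\in\{0,1\}$ there is a binary tree $(e,a)$ of three selectors. Its four exits lead to forks $z_v$ with $v\in e$, and each such $v$ occurs.
- The root has zero rewards. Under action $a$ it stays put with probability $1/2$, and otherwise moves to the top of tree $(e,a)$, with $e$ chosen uniformly.

The size is polynomial. Every policy returns to $o$, which has a loop. So the states reachable from $o$ form the only recurrent class, and it is aperiodic.

By symmetry $V^*$ is equal at all element forks, hence at all lower selectors, and hence at all upper selectors. The exit terms in (5.1) vanish. We obtain $\Delta_o^*=-\gamma$ and
$$\Delta^*=
\begin{cases}
\kappa_3-\gamma-\Theta(\beta)(1-\beta^L)\kappa_3&\text{at a selector},\\
\kappa_3-\gamma+\Theta(\beta)\big((\beta^L+\beta^{2L})\kappa_1-\kappa_3\big)&\text{at an element fork}.
\end{cases}$$
For $|\gamma|>3$, both expressions have the sign of $-\gamma$. For $|\gamma|<3$, the first is $O(\varepsilon^{m+2})$ and the second is $\Theta(\beta)(\varphi(\gamma)+O(\varepsilon))$.

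In (3.2), $X_{ij}^S$ has exact order $1/\varepsilon$ if $j$ is recurrent, and is bounded otherwise. Suppose that $|\gamma|<3$ and $\varphi(\gamma)\neq0$. Selectors and transient element forks then contribute $O(\varepsilon^{m+1})$, whatever their actions. A recurrent element fork whose action disagrees with the sign of $\varphi(\gamma)$ contributes a term of exact order $\varepsilon^m$, which rules out $m$-discount optimality.

*An index gives a splitting.* Choose regular subsidies $\gamma'\in(-2,0)$ and $\gamma''\in(0,2)$. Under any policy, every $e\in E$ contains some $v$ with $z_v$ recurrent. Under $S(\gamma')$ that fork must be passive, so its index is negative. Under $S(\gamma'')$ the corresponding fork must be active, so its index is positive. The signs of the indices therefore split every $e$, with zero indices assigned arbitrarily.

*A splitting gives an index.* Give each plain state its parameter, the root $0$, and $z_v$ the value $\pm2$ for $v\in W^\pm$. Give the selectors values in $\{-3,3\}$ so that, for $|\gamma|<3$, each tree $(e,1)$ leads to $W^-$ and each tree $(e,0)$ leads to $W^+$.

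For $|\gamma|>3$ all actions are optimal. For regular $\gamma\in(-3,0)$, only element forks in $W^-$ are recurrent. For regular $\gamma\in(0,3)$, only those in $W^+$ are. In both cases their actions agree with the sign of $\varphi$, while the root and the plain states act optimally. Hence (3.2) is $O(\varepsilon^{m+1})$. ∎

### 5.2. Bellman criterion

A bandit is *communicating* if each state can be reached from each other state under some policy.

**Theorem 5.** (Hardness under Bellman optimality.)

- (i) *Deciding total $\mathrm B$-indexability, that is, indexability as in [6, Definition 1], is coNP-complete, even for communicating bandits.*
- (ii) *Deciding $\mathrm B$-indexability is NP-complete.*

*Proof.* *Membership.* Since $g^S$ is affine in $\gamma$, (2.1) defines a polyhedron in $(\gamma,h)$. Its projection $J(S)=\{\gamma:S\in\Pi_{\mathrm B}(\gamma)\}$ is empty or a closed interval, computable by LP.

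Failure of total indexability is certified by sets $S\not\supseteq U$ with $\inf J(S)<\sup J(U)$. Indexability is certified by a chain $S_0\subsetneq\dots\subsetneq S_p$. One checks that $J(S_0)$ is unbounded above, that $J(S_p)$ is unbounded below, and, by LP, that there are $t_1\ge\dots\ge t_p$ with $t_k\in J(S_{k-1})\cap J(S_k)$.

*A common core.* Take a graph with vertices $1,\dots,\ell$ and edge set $E\ne\emptyset$, and an integer $k\ge1$. It is NP-complete to decide whether some vertex set $Y$ has $\operatorname{cut}(Y)\ge k$, where $\operatorname{cut}(Y)$ counts the edges leaving $Y$ [5, problem ND16].

Introduce states $o,u_1,\dots,u_\ell$, and the following *comparison states*:

- for each edge $e=\{v,v'\}$ with $v<v'$, a state $e$ that moves to $u_v$ if active and to $u_{v'}$ if passive;
- for $2\le v\le\ell$, a state $\hat u_v$ that moves to $u_v$ if active and to $\hat u_{v-1}$ if passive, where $\hat u_1=u_1$.

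All these states have zero rewards. Put $Z=2|E|+k-1$. Let the distribution $\mu^1$ give mass $2/Z$ to each edge state and $(k-1)/Z$ to $o$. Let $\mu^0$ give mass $\deg(v)/Z$ to each $u_v$ and $(k-1)/Z$ to $\hat u_\ell$.

Call $h$ *consistent* if $h(u_v)\ge h(o)$ for all $v$, and its value at each comparison state is the maximum over the two successors. For consistent $h$,
$$\begin{aligned}
Z(\mu^1-\mu^0)h&=\sum_{\{v,v'\}\in E}|h(u_v)-h(u_{v'})|-(k-1)\big(h(\hat u_\ell)-h(o)\big)\\
&=\int_{h(o)}^{h(\hat u_\ell)}\big(\operatorname{cut}(\{v:h(u_v)>t\})-k+1\big)\,dt .
\end{aligned} \tag{5.2}$$
If every cut is smaller than $k$, this is nonpositive. If $\operatorname{cut}(Y)\ge k$, it is at least $1$ when $h(o)=0$ and $h(u_v)=\mathbf 1_Y(v)$.

*Hardness in* (i). Add states $w_1,\dots,w_\ell,o^0,o^1,z$, with transitions as follows. Rewards are zero except where shown in brackets, and "uniform" refers to all $n$ states.

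| State | Active | Passive |
|---|---|---|
| $u_v$ | $w_v$ | $o$ |
| $w_v$ | $o$ | $u_v$ |
| $o$ | $o^1$ | $o^0$ |
| $o^0$ | uniform $[-1]$ | $o^0$ |
| $o^1$ | $o^1$ | uniform $[-1]$ |
| $z$ | $\mu^1$ $[-1/Z]$ | $\mu^0$ |

Every state can reach $o^0$, so the bandit is communicating.

For $\gamma>0$, the policy $\emptyset$ is unichain, with gain $\gamma$. Take $h=0$, except that $h(o^1)=-n/(n-1)$. This solves the equation in (2.1), and every slack is at least $\gamma$. Lemma 4 gives $\Pi_{\mathrm B}(\gamma)=\{\emptyset\}$.

For $\gamma<0$, use $N$ if $\gamma\le-1/Z$, and $N\setminus\{z\}$ if $\gamma\ge-1/Z$. Both policies are unichain, with gain zero. Take $h=0$, except that
$$h(z)=\max(\gamma,-1/Z),\qquad h(o^0)=\frac{h(z)-n}{n-1}.$$
The equation in (2.1) holds. The slack at $z$ is $|\gamma+1/Z|$, and every other slack is at least $|\gamma|$. By Lemma 4(i), the stated policies are the only Bellman optimal ones. At $\gamma=-1/Z$, the lemma is applied to whichever of the two agrees at $z$ with a given competitor.

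Thus the bandit is totally $\mathrm B$-indexable if and only if no member of $\Pi_{\mathrm B}(0)$ contains $z$.

At $\gamma=0$ the optimal gain is zero. The Bellman optimal policies are those that attain the maxima in a solution of
$$h=\max_a(R^a+P^ah). \tag{5.3}$$
The equations at $u_v$ and $w_v$ amount to $h(u_v)=h(w_v)\ge h(o)$, so every solution is consistent. The active action attains the maximum at $z$ exactly when (5.2) is at least $1$. This requires a cut of size at least $k$.

Conversely, let $\operatorname{cut}(Y)\ge k$. Put $h=0$ on $\{o,o^0,o^1\}$ and $h(u_v)=h(w_v)=\mathbf 1_Y(v)$, and define the remaining values by (5.3). All values lie in $[0,1]$, so (5.3) also holds at $o^0$ and $o^1$. The active action attains the maximum at $z$. This proves (i).

*Hardness in* (ii). Return to the core. Make $o$ absorbing. Let $u_v$ stay put if passive and move to $o$ if active. Add a fork $z$ with $\tau=2$, $f_1=f_2=\kappa_1$ and
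$$\lambda^a=\tfrac14\mu^{1-a}+\tfrac34\delta_o,$$
where $\delta_o$ is the point mass at $o$.

The optimal gain is $\gamma^+$ in every state. For a solution $h$ of the optimality equation, normalized by $h(o)=0$, the advantage at $z$ is
$$\varphi(\gamma)-\tfrac14(\mu^1-\mu^0)h. \tag{5.4}$$
If $\gamma<0$, the equation forces $h=0$ and the active action throughout the core. Then (5.4) equals $\varphi(\gamma)$.

If $\gamma>0$, the values $h(u_v)\ge-\gamma$ are arbitrary. At a comparison state, $h$ is the larger of the active successor's value minus $\gamma$ and the passive successor's value. Let $\bar h$ be the consistent vector with $\bar h(o)=0$ and $\bar h(u_v)=h(u_v)^+$. Then $\bar h-2\gamma\le h\le\bar h$ on the core, and so
$$|(\mu^1-\mu^0)(h-\bar h)|\le2\gamma. \tag{5.5}$$

Suppose that every cut is smaller than $k$. By (5.2) and (5.5), the advantage (5.4) is at least $\gamma/2$ on $(0,1)$. Thus $z$ must be passive on $(-2,0)$ and active on $(0,1)$, and no index exists.

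Suppose instead that $\operatorname{cut}(Y)\ge k$. For each $\gamma>0$, take $h(u_v)=\Lambda\mathbf 1_Y(v)$, with $\Lambda>\gamma$ so large that (5.4) is negative. This is possible by (5.2) and (5.5). The following actions in the core then attain the maxima:

- active at each edge $\{v,v'\}$, $v<v'$, with $v\in Y$ and $v'\notin Y$;
- active at $\hat u_v$ if $v=\min Y\ge2$;
- passive elsewhere.

These actions do not depend on $\gamma>0$. Give index $+\infty$ to the active states just listed, $0$ to the rest of the core, $-2$ to $z$, and to each plain state its parameter. This is a valid index. ∎

## 6. Examples

### 6.1. Two-state and classical bandits

Two-state bandits, and classical bandits ($P^0=I$), are indexable for every discount factor [11, Section 6.1 and Corollary 4]. By Corollary 1 they are $\infty$-indexable, whatever their chain structure.

Infinite indices are needed even here. Let state 2 be absorbing, with both rewards $1$. Let state 1 have zero rewards, stay put if passive, and move to 2 if active. Leaving state 1 yields gain $1+\gamma^+>\gamma$, so $\gamma_1=+\infty$.

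### 6.2. An indexable five-state bandit that is not indexable for any β > 5/6

Consider the bandit below, where rewards are shown in brackets.

| State | Active | Passive |
|---|---|---|
| 1 | $\frac23\delta_2+\frac13\delta_4$ $[\frac23]$ | $\frac23\delta_3+\frac13\delta_5$ $[0]$ |
| 2 | $4$ $[-1]$ | $5$ $[0]$ |
| 3 | $4$ $[1]$ | $5$ $[0]$ |
| 4 | $4$ $[1]$ | $4$ $[0]$ |
| 5 | $5$ $[0]$ | $5$ $[1]$ |

We have $\Delta_4^*=1-\gamma$, $\Delta_5^*=-1-\gamma$ and $V_4^*-V_5^*=-\kappa_1(\gamma)/\varepsilon$. With $s=\gamma+\beta\kappa_1(\gamma)/\varepsilon$,
$$\Delta_2^*=-1-s,\qquad\Delta_3^*=1-s,\qquad
\Delta_1^*=\frac23-\gamma+\frac\beta3\Big(2\kappa_1(s)-2-\frac{\kappa_1(\gamma)}\varepsilon\Big).$$
For fixed $\gamma\ne0$, these three advantages have exact order $1/\varepsilon$ and the sign of $-\gamma$. By (3.2), every gain optimal policy satisfies (2.2) with index $(0,0,0,1,-1)$. The bandit is therefore totally $c$-indexable for every $c$, and AG returns this index.

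However,
$$\Delta_1^*(-\varepsilon)=2\varepsilon-\tfrac13,\qquad\Delta_1^*(\varepsilon)=\tfrac13(1-2\varepsilon).$$
For $\beta>5/6$, state 1 is thus strictly passive at subsidy $-\varepsilon$ and strictly active at subsidy $\varepsilon$. No argument that first establishes discounted indexability near $\beta=1$ can treat this bandit. Every policy has two recurrent classes, so the time-average theorem of [11] does not apply, and the algorithm of [6] gives no verdict.

### 6.3. An index that encodes a discounted decision problem

This example explains why AG solves an LP in each stage. Take any two-action decision chain with discount factor $\alpha<1$, rewards $\rho_i^a\in[0,1]$ and a unique optimal policy $S^*$. Add two absorbing states, one earning $1$ and the other $0$ under both actions. Multiply the original transition probabilities by $\alpha$. Send the remaining mass to the two new states in proportions $\rho_i^a$ and $1-\rho_i^a$.

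When the absorbing states act optimally, the gain of a policy is $\gamma^+$ plus $1-\alpha$ times its original discounted value. The bandit is therefore totally $(-1)$-indexable. Its index is $+\infty$ on $S^*$ and $-\infty$ on the other original states. Computing it solves the original problem.

## 7. Concluding remarks

For finite bandits, the time-average PCL test can be replaced by an exact polynomial-time test that needs no recurrence assumption and certifies Blackwell optimality away from the index values. The choice of criterion matters. At any fixed finite order, the actions allowed in a state depend on whether the other actions make it recurrent, and the existence of an index becomes NP-complete. Under Bellman optimality, hardness comes from the freedom to shift relative values on different recurrent classes.

Our results concern single projects and Whittle's relaxation. They do not assert asymptotic optimality of the index heuristic for many multichain projects.

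## Appendix. Adaptive-greedy algorithm AG

**Input:** $P^0,P^1,R^0,R^1$

**Output:** NO, or YES together with an index $(\gamma_i)_{i\in N}$

**Initialization:** let $S:=\emptyset$, $t:=+\infty$, and $\gamma_i:=-\infty$ for all $i$

**Loop:** while $t>-\infty$, perform the following stage:

1. find a policy $U$ that is Blackwell optimal on some interval $(t',t)$ with $t'<t$;
2. let $N^+$ and $N^-$ be the sets of states where $\hat C_i^U-\gamma\hat A_i^U$ is, respectively, positive and negative on that interval;
3. if $S\cap N^-\ne\emptyset$, return NO;
4. let $\gamma_i:=t$ for $i\in N^+\setminus S$, and let $S:=S\cup N^+$;
5. let $t:=\max\{\hat C_i^S/\hat A_i^S:\sigma_i^S\hat A_i^S<0\}$, where $\max\emptyset=-\infty$.

**Termination:** return YES and $(\gamma_i)_{i\in N}$
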